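# Landmark search for graphical models: optimization and approximate summation in polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract**

AND/OR tree search solves a graphical model with $n$ variables, domain size $k$ and treewidth $w$ in linear space. The leading term of its running time is $k^{w\log_2(n/w)}$, and on some models no pseudo tree does better. This paper lowers the leading term to $k^{(3/2)\,w\log_3(n/w)}$, which replaces the coefficient $1$ in the exponent by $0.946\ldots$. The algorithms take a tree decomposition as input. Constraint satisfaction and optimization are solved exactly, in linear space with randomization and in polynomial space without it. Partition functions of nonnegative models are approximated to any inverse polynomial relative error, with randomization and in polynomial space. For models with polynomially many functions, and values of polynomial length in the case of summation, the total time is $O(k^{0.95\,w\log_2(n/w)})$ whenever $k^w\ge (nk)^C$ and $n\ge Cw$, for a constant $C$. If the first condition fails, full caching already fits in space polynomial in $nk$.

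*Keywords:* Search; AND/OR search; Treewidth; Space complexity; Graphical models; Constraint networks

## 1. Introduction

Constraint networks, cost networks and probabilistic networks describe a global function as a combination of local ones. The cost of reasoning with them depends on the treewidth $w$ of their graph and on the available memory. Inference algorithms, and search algorithms with full caching, use time and space of order $k^w$. When such tables cannot be stored, one searches without caches and pays for recomputation.

Dechter and Mateescu [1] described both cases by AND/OR search spaces. Their Theorems 38 and 81 show that a suitable pseudo tree gives an AND/OR search tree of size $O(n k^{w\log n})$, which can be traversed in linear space. This bound has its roots in [2,3], and Recursive Conditioning [4] attains it as well. Its sharp form has exponent $(w+1)\log_2(n/w)+O(w)$ [5]. The underlying recursion is that of Savitch [6]: try all assignments of a separator, and solve two halves. To our knowledge, no polynomial space algorithm for general models has had a leading coefficient below $1$ in this exponent.

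In this paper we divide a problem into thirds. Two separators are needed, and enumerating both costs about $k^{2w}$ recursive calls. This is worse than halving, since $2>\log_2 3$. We show that about $k^{3w/2}$ calls suffice, with no cache. Since $3/2<\log_2 3$, the exponent drops.

The saving comes from the part of the model that lies between the two separators. Its assignments are paths in a layered graph, and optimal paths form trees that can be traversed through recursive calls. A large subtree contains one of a few random *landmarks*, and a small subtree can be searched in full. Somewhere the optimal solution passes from a large subtree to a small one. At that node its first separator can be recovered from a landmark, and its second by direct search. A version with random trees handles summation approximately.

Several ingredients are borrowed. Random landmarks in path problems go back to Ullman and Yannakakis [7]. Traversing an implicit tree through its parent function is reverse search [8]. We also use two-point sampling [9], a greedy choice of seeds in the manner of Adleman [10], and precision sampling [11]. The new part is the $k^{3w/2}$ procedure and its extension to sums.

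Section 2 fixes notation and recalls the limit of pseudo trees. Section 3 describes three-way splits, and Section 4 presents landmark search. Section 5 states the main theorems. Section 6 compares them with other schemes, and Section 7 concludes. Proofs are collected in Appendix A.

## 2. Preliminaries

*Notations.* A graphical model $\mathcal R=\langle X,D,F,\otimes\rangle$ has $n$ variables, domains contained in $\{0,\dots,k-1\}$ with $k\ge2$, and $r\ge1$ functions. Its primal graph is $G$. The input is read-only and includes a tree decomposition $(T,\chi)$ of $G$ with at most $n$ nodes and width at most $w$, where $1\le w<n-1$. A pseudo tree of induced width $w$ provides such a decomposition. Throughout,

$$N=k^{w+1},\qquad \lambda=\Big\lceil \log_3\frac{n}{w+1}\Big\rceil\ge1 .$$

Evaluating a function takes one step. For optimization, combining or comparing two values also takes one step, and a word holds one such value or $O(\log(nkr))$ bits.

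**Definition 1** *(tasks).* The *optimization task* is to find an assignment minimizing $\sum_{f\in F}f$, where values lie in $\mathbb R\cup\{\infty\}$. The *summation task* is to compute $Z=\sum_X\prod_{f\in F}f$, where values are nonnegative rationals. We write $(\Downarrow,\otimes)$ for $(\min,+)$ or $(\sum,\prod)$, respectively.

Optimization includes constraint satisfaction. It also includes the most probable explanation, because our algorithms work unchanged with products and the reversed order, with $0$ in the role of $\infty$. Summation includes solution counting and the probability of evidence.

For optimization we remove infinite values and ties. Replace a finite value $c$ by $(0,c,0)$ and $\infty$ by $(1,0,0)$. For each variable $X_i$, add the unary function $(0,0,x_ik^i)$. Triples are added coordinatewise and compared lexicographically. The new optimum is unique and is optimal for the original model. The third coordinate is stored as the list of assignments that contribute to it.

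**Definition 2** *(subproblem).* Let $U\subseteq X$ induce a connected subgraph of $G$, and let $\partial U$ be the set of its neighbors outside $U$. A *subproblem* is a pair $(U,a)$, where $a$ assigns $\partial U$. Its *value* is obtained by combining all functions whose scopes meet $U$, conditioning on $a$, and eliminating $U$ by $\Downarrow$.

There are at most $(k+2)^n$ subproblems. The answer to either task is the combination of the values of the connected components of $G$ and of any constant functions.

### 2.1. The limit of pseudo trees

The following fact is known [5]. We include a short proof because it is the benchmark for our results.

**Proposition 3** *(pseudo tree bound). Let $G$ have vertices $1,\dots,n$, with $i$ and $j$ adjacent when $0<|i-j|\le w$. Then $G$ has treewidth at most $w$. If a model on $G$ has domains of size $k$ and all its assignments are consistent, every AND/OR search tree for it has at least $k^{w\lfloor\log_2(n/w+1)\rfloor}$ nodes.*

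## 3. Three-way splits

**Definition 4** *(layered graph).* A *layered graph* has layers $S_0,\dots,S_\ell$ of at most $N$ nodes each. Arcs lead from each layer to the next, and all in-degrees and out-degrees are at most $k$. Each node $v$ has a weight $\varphi(v)$. The weight of a path is the combination of the weights of its nodes, including both ends. A *full path* leads from $S_0$ to $S_\ell$.

Let $M(u,v)$ be the result of applying $\Downarrow$ to the weights of all paths from $u$ to $v$. A *query* asks for $M(u,v)$. For optimization it also returns an optimal path, or reports that there is no path.

**Proposition 5** *(three-way split). Every subproblem $(U,a)$ with $m$ variables has a layered graph with $\ell\le2m$ and the following properties.*

1. *The value of $(U,a)$ is $\Downarrow_{x\in S_0,\,z\in S_\ell}M(x,z)$.*
2. *If there is a path from $u$ to $v$, then $M(u,v)$ is a combination of function values and of values of subproblems on disjoint sets $K\subseteq U$. These sets satisfy $|K|\le m/3$ and $|\partial K|\le|\partial U|+2(w+1)$. They depend only on $U$ and on the layers of $u$ and $v$.*
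3. *For optimization, the optimal full path is unique. So is the optimal path between any two nodes joined by a path, and it can be read from the minimizers of the subproblems in (2).*

*The graph has an implicit description of $O(m)$ words. Apart from solving the subproblems in (2), a query takes time $r(nk)^{O(1)}$ and $O(n)$ words of scratch space.*

**Example 6.** For the graph of Proposition 3, the layers are assignments to a window of at most $w+1$ consecutive variables. The window slides from about position $n/3$ to about position $2n/3$, dropping or adding one variable per step. Fixing the first and last windows leaves three independent parts of at most $n/3$ variables each.

If $\ell=0$, then $N$ queries suffice to evaluate the subproblem. In the next section we assume $1\le\ell\le2n$.

## 4. Landmark search

Fix a prime $p$ between $(2n+1)N$ and $2(2n+1)N$, and let $s=\lceil\sqrt{20p}\,\rceil$. Then $s\le p$. Nodes are named by distinct residues modulo $p$.

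**Definition 7** *(landmarks).* A *seed* is a pair $(\alpha,\beta)\in\mathbb Z_p^2$. Its *landmarks* are $z_i=\alpha+\beta i$ for $1\le i\le s$. Residues that name no node are ignored.

For a random seed, the landmarks are uniform and pairwise independent. Algorithm 1 uses two families of trees in the layered graph. The tree $Out(x)$ is rooted at $x\in S_0$ and consists of paths leaving $x$. The tree $In_i$ is rooted at $z_i$ and consists of paths entering $z_i$. The trees are never stored. Sections 4.1 and 4.2 define them, and the meaning of "best", for the two tasks.

**Algorithm 1.** LANDMARK-SEARCH.

1. **For** every node $y$, do steps 2–5.
2. If $y\in S_0$, its only *candidate* is $y$.
3. Otherwise, for each $i$ such that $y$ belongs to $In_i$, traverse the subtree of $In_i$ rooted at $y$. Every node of $S_0$ that is met is a candidate of $y$.
4. Let $x$ be the best candidate of $y$. If there is none, go to the next $y$.
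5. For every child $y'$ of $y$ in $Out(x)$, traverse the subtree of $Out(x)$ rooted at $y'$, stopping after $20\ell s$ nodes. *Report* $(x,z)$ for every $z\in S_\ell$ that is met.
6. **Return** the best reported pair, if any.

Only the best candidate and the best pair seen so far are kept. A single execution of step 3 may visit a whole tree, but the total over all $y$ is small.

**Proposition 8** *(number of queries). Suppose that membership in a tree, and the parent of a node, can be determined with $O(k)$ queries. Then Algorithm 1 makes $N^{3/2}(nk)^{O(1)}$ queries.*

### 4.1. Optimal paths

For optimization, $Out(x)$ is the union of the optimal paths from $x$, and $In_i$ is the union of the optimal paths to $z_i$. These are trees, because optimal paths are unique and their subpaths are optimal. One query reveals the parent of a node. The best candidate minimizes $M(x,y)$, and the best pair minimizes $M(x,z)$.

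**Proposition 9** *(finding the optimum). For at least $90\%$ of the seeds, Algorithm 1 returns the two ends of the optimal full path.*

### 4.2. Sums over paths

For summation, queries are answered approximately by a fixed function $\tilde M$. We assume that

$$e^{-\eta}M\le\tilde M\le e^{\eta}M,\qquad e^{2\eta\ell}\le2. \tag{1}$$

The trees are now random. The tree $Out(x)$ spans the nodes $v$ with $M(x,v)>0$. Each such $v\ne x$ chooses as its parent an in-neighbor $u$, with probability proportional to $\tilde M(x,u)$. The tree $In_i$ spans the nodes $v$ with $M(v,z_i)>0$. Each such $v\ne z_i$ chooses an out-neighbor $u$, with probability proportional to $\tilde M(u,z_i)$.

A choice is made by comparing a number in $[0,1)$ with the cumulative probabilities. These numbers are indexed by $(x,v)$ for out-trees and by $(i,v)$ for in-trees. For each of the two families we take an independent random polynomial of degree less than $2\ell$ over $\mathbb Z_q$, evaluate it at the index, and divide by $q$. Here $q\ge20kp^2$ is a prime.

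We also supply positive multipliers $g$ on $S_0$ and $g'$ on $S_\ell$. The best candidate maximizes $g(x)\tilde M(x,y)$. The best pair maximizes $g(x)\tilde M(x,z)g'(z)$.

**Proposition 10** *(finding a dominant pair). Assume (1). Suppose that $x\in S_0$ and $z\in S_\ell$ satisfy*

$$g(x)\tilde M(x,z)g'(z)>80\ell\sum_{x'\in S_0\setminus\{x\}}\ \sum_{z'\in S_\ell}g(x')\tilde M(x',z')g'(z'). \tag{2}$$

*Then, with probability at least $1/2$, Algorithm 1 returns a pair whose first node is $x$.*

Random multipliers create a dominant pair with a probability that reveals the total weight. Let $\tilde Z=\sum_{x\in S_0,z\in S_\ell}\tilde M(x,z)$.

**Proposition 11** *(estimating the sum). Assume (1), let $0<\delta\le1/8$ and $L\ge n$, and suppose that $\tilde Z$ is zero or lies in $[2^{-L-1},2^{L+1}]$. With probability at least $0.9$, one can compute a number between $(1-4\delta)\tilde Z$ and $\tilde Z$ using $N^{3/2}(kL/\delta)^{O(1)}$ queries. If the answers to queries have polynomial length, then the space, the randomness and the additional work per query are all $(kL/\delta)^{O(1)}$.*

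## 5. Solving reasoning problems

We answer each query recursively, by Proposition 5. After $\lambda$ levels, at most $w+1$ variables remain, and they are enumerated.

### 5.1. Optimization

**Theorem 12** *(linear space). A randomized algorithm solves the optimization task exactly, with probability at least $1-2^{-n}$, using $O(n)$ words of working space and time*

$$r\cdot k^{\frac32 w\lambda+O(w)}\,(nk)^{O(\lambda)}.$$

Randomness can be removed at the cost of a lower order term in the exponent.

**Theorem 13** *(deterministic search). A deterministic algorithm solves the optimization task exactly, using $(nk)^{O(1)}$ words of working space and time*

$$r\cdot k^{\frac32 w\lambda+O(w\sqrt\lambda)}\,(nk)^{O(\lambda)}.$$

### 5.2. Summation

Suppose that the numerators and denominators of all function values have at most $B$ bits, and put $L=n\lceil\log_2k\rceil+rB$.

**Theorem 14** *(approximate summation). Let $0<\varepsilon\le1/2$. A randomized algorithm returns a number between $(1-\varepsilon)Z$ and $(1+\varepsilon)Z$, with probability at least $0.99$, using space $(kL/\varepsilon)^{O(1)}$ and time*

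$$k^{\frac32 w\lambda+O(w)}\,(kL/\varepsilon)^{O(\lambda)}.$$

A posterior marginal is a ratio of two sums, so belief updating can be approximated within the same bounds.

### 5.3. Complexity

**Corollary 15.** *Suppose that $r$, and for summation also $L$ and $1/\varepsilon$, are bounded by a fixed polynomial in $nk$. There is a constant $C$ such that, whenever $k^w\ge(nk)^C$ and $n\ge Cw$, each of the three algorithms runs in time*

$$O\big(k^{0.95\,w\log_2(n/w)}\big).$$

By Proposition 3, AND/OR search trees can require $k^{w\log_2(n/w)-w}$ nodes for the same parameters. In the two excluded cases, single exponential time is already possible in polynomial space. If $k^w<(nk)^C$, the context minimal AND/OR graph of [1] has size polynomial in $nk$. If $n<Cw$, plain enumeration takes time $k^{O(w)}$.

## 6. Landmark search and other schemes

### 6.1. Relationship with AND/OR search and Recursive Conditioning

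Both schemes [1,4] instantiate a separator and keep it fixed while the remaining components are solved. Landmark search also visits intermediate layers, and uses the answers found there to decide which pairs of separator assignments to examine. It therefore does not traverse the AND/OR tree of a pseudo tree, and Proposition 3 does not apply to it.

### 6.2. Relationship with time-space tradeoffs

Partial caching [1,4], the algorithms of Allender et al. [12] and the query plans of Deeds et al. [13] trade memory for time. In these schemes, reducing the worst case exponent by a constant factor uses space exponential in the width. Our reduction uses linear or polynomial space.

Allender et al. conjecture that satisfiability cannot be decided in time $2^{o(w\log n)}$ without space $2^{\Omega(w)}$. Our results improve the constant in front of $w\log n$ for primal treewidth and leave that conjecture open.

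### 6.3. Relationship with Savitch's algorithm

The connection between small-space algorithms on decompositions and Savitch's theorem is developed in [12,14]. Barnes et al. [15] speed up Savitch's recursion by storing blocks of vertices. Kush and Rossman [16] obtain a smaller exponent than recursive doubling for formulas that detect paths in sparse random graphs. Our bounds hold for every input.

The bounded degree of the layered graph is essential to our method, and we lose a factor polynomial in its length at each level. We do not improve Savitch's space bound, or his time bound for general directed connectivity.

### 6.4. Relationship with subexponential algorithms

Following the preprints of 2026 that refute the Exponential Time Hypothesis, Gaspers [17] computes partition functions in polynomial space and in time subexponential in the total size of the scopes, when arities and domains are bounded. The exponent in that bound is at least of order $n/\sqrt{\log n}$. For bounded domains this exceeds $w\log n$ when, for instance, $w\le n/\log^2n$.

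## 7. Conclusions

The coefficient $1$ in the linear space bound $k^{w\log_2(n/w)}$ is tight for AND/OR search trees, but it is not tight for the optimization problems they solve. When full caching is too large and $n/w$ is large, landmark search lowers it to $0.95$, with limit $3/(2\log_23)$. The same holds for approximate summation in polynomial space.

We have not improved the bound for exact summation, and the logarithmic factor in the exponent remains. The lower order factors are large, so the gain is asymptotic. We do not know the best possible coefficient.

## Appendix A. Proofs

**Proof of Proposition 3 (pseudo tree bound).** Windows of $w+1$ consecutive vertices form a decomposition of width $w$. We show by induction on $j$ that if $n\ge(2^j-1)w$, every pseudo tree has a root-to-leaf path with at least $jw$ vertices. This is clear for $j=0$, and also when the pseudo tree is a chain.

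Otherwise, let $S$ be the path from the root to the first node with two or more children. Removing $S$ disconnects $G$, so $S$ contains a block of $w$ consecutive vertices. One side of this block has at least $(2^{j-1}-1)w$ vertices. The ancestor relation restricted to that side is a pseudo tree of a shorter graph of the same kind. By induction, some root-to-leaf path contains $(j-1)w$ vertices of that side. It also contains $S$, and hence the block.

All $k^{jw}$ assignments to $jw$ variables of this path occur in the search tree. Take $j=\lfloor\log_2(n/w+1)\rfloor$. ∎

**Proof of Proposition 5 (three-way split).** Intersect all clusters with $U$. Give each variable of $U$ a *home*, a node of $T$ whose cluster contains it. The *load* of a part of $T$ is the number of variables with homes in it. All arbitrary choices below are made by fixed rules that ignore $a$.

*Choosing a path in $T$.* Call an edge *central* if both its sides have load greater than $m/3$. An edge between two central edges is central. Three central edges cannot share a node, since their far sides would be disjoint. So the central edges, if any, form a path $t_0,\dots,t_d$. If there are none, direct each edge toward its unique side of load greater than $m/3$, let $t_0$ be a sink, and put $d=0$.

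A *branch* is a component of $T$ after the path is removed. Each branch at $t_0$ or $t_d$ has load at most $m/3$. For $d=0$ this follows from the choice of $t_0$. For $d\ge1$, the edge joining the branch is not central, while its other side contains a side of a central edge.

The *interior* consists of $t_1,\dots,t_{d-1}$ and their branches. Its load is less than $m/3$, because it avoids the outer sides of the first and last central edges.

*The layers.* Pass from each $\chi(t_h)$ to $\chi(t_{h+1})$ by deleting the outgoing variables one at a time, and then inserting the incoming ones. This gives sets $C_0=\chi(t_0),\dots,C_\ell=\chi(t_d)$ of size at most $w+1$. Each variable of $Y=\bigcup_iC_i$ occurs in an interval of these sets, so $\ell\le2m$.

Let $S_i$ be the set of assignments to $C_i$. Join nodes of consecutive layers when they agree on their common variables. Degrees are at most $k$. Paths from layer $i$ to layer $j$ correspond bijectively to assignments of $C_i\cup\dots\cup C_j$.

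Every connected component of $G[U\setminus Y]$ occurs in a single branch. If this branch hangs from $t_h$, the neighbors of the component in $U$ lie in $\chi(t_h)$, by the running intersection property. Attach the component to the layer of $\chi(t_h)$.

Now consider a function whose scope meets $U$ but none of these components. Its scope within $U$ is contained in $Y$ and in some cluster, hence in some $\chi(t_h)$. Attach the function to that layer. For $v\in S_i$, let $\varphi(v)$ combine the functions and the values of the components attached to layer $i$, conditioned on $v$ and $a$. Every function of the subproblem is counted once, so distributivity gives (1).

*Queries.* Let $u\in S_i$ and $v\in S_j$, with $i\le j$. A path from $u$ to $v$ exists exactly when they agree on $C_i\cap C_j$. Let $W$ consist of

- the variables of $C_i\cup\dots\cup C_j$ that lie outside $C_i\cup C_j$, and
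- the components attached to layers $i,\dots,j$.

A variable of $W\cap Y$ occurs only in layers strictly between $i$ and $j$. Hence every function that meets $W$ is counted in layers $i,\dots,j$, and its other variables lie in $C_i\cup C_j\cup\partial U$. So $M(u,v)$ combines the values of the connected components $K$ of $G[W]$ with those functions attached to these layers that do not meet $W$. Also $\partial K\subseteq C_i\cup C_j\cup\partial U$.

A component from a branch at $t_0$ is included only if $i=0$, and then none of its neighbors is in $W$. It is therefore one of the sets $K$, and it has at most $m/3$ variables. The same holds at $t_d$.

All other variables of $W$ have their homes in the interior. This is clear for components in interior branches. A variable of $W\cap Y$ lies in neither $C_0$ nor $C_\ell$, so it occurs only in the interior. Together these variables number fewer than $m/3$. This proves (2).

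Two different paths from $u$ to $v$ differ on a variable of $W\cap Y$. Its tie-breaking function is counted in both weights, so the weights differ. Two different full paths likewise differ on a variable of $Y$. This proves (3).

Finally, the layers are described by $C_0$ and the list of changes. Homes, attachments and components can be recomputed when needed, within the stated bounds. ∎

**Proof of Proposition 8 (number of queries).** The children of a node are found by computing the parents of at most $k$ neighbors. So visiting a node takes $O(k^2)$ queries.

Step 3 makes at most $sp$ membership tests. For a fixed $i$, a node of $In_i$ is visited only when $y$ is that node or one of its ancestors. There are at most $\ell+1$ such $y$. Step 3 therefore makes at most $s(\ell+1)p$ visits in total.

Step 5 makes at most $p\cdot k\cdot20\ell s$ visits. The claim follows from $p=O(nN)$ and $s=O(\sqrt p)$. ∎

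**Proof of Proposition 9 (finding the optimum).** Let $v_0,\dots,v_\ell$ be the optimal full path. It is a path of $Out(v_0)$. Let $D_j$ be the subtree of $Out(v_0)$ rooted at $v_j$. Let $j$ be the largest index with $|D_j|\ge s$, or $j=0$ if there is none. Since $|D_\ell|=1$, we have $j<\ell$ and $|D_{j+1}|<s$.

If $j=0$, then $v_0$ is a candidate of $v_j$ by step 2. Suppose $j>0$. The number of indices $i$ with $z_i\in D_j$ has mean at least $s^2/p\ge20$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality shows that some $z_i$ lies in $D_j$ with probability at least $0.95$. The optimal path from $v_0$ to this $z_i$ passes through $v_j$, and it is a path of $In_i$. So $v_0$ is a candidate of $v_j$.

Every other $x\in S_0$ that reaches $v_j$ has $M(x,v_j)>M(v_0,v_j)$. Otherwise we could replace the part of the optimal full path up to $v_j$, and obtain a different full path of no greater weight. Thus step 4 selects $v_0$ when $y=v_j$. Step 5 then traverses all of $D_{j+1}$ and reports $(v_0,v_\ell)$, which is the best possible pair. ∎

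**Proof of Proposition 10 (finding a dominant pair).** For the analysis, add an independent uniform number from $[0,1/q)$ to each number that determines a choice. Each family is then exactly uniform and $2\ell$-wise independent. There are at most $2p^2$ numbers, and each is compared with at most $k$ thresholds that do not depend on it. So the addition changes some choice with probability at most $2p^2k/q\le0.1$. We analyze the modified trees.

For $v\ne x$ we have $M(x,v)=\varphi(v)\sum_uM(x,u)$, where $u$ ranges over the in-neighbors of $v$. With exact values, the tree path from $x$ to $v$ would thus be drawn in proportion to its weight. By (1), each step changes its probability by a factor between $e^{-2\eta}$ and $e^{2\eta}$. So every path from $x$ to $v$ is drawn with probability within a factor $2$ of its share of $M(x,v)$. The same holds for paths of $In_i$.

For $v$ with $M(x,v)>0$, let $\sigma(u,v)$ be the share of $M(x,v)$ carried by paths through $u$. Put $\mu(u)=\sum_v\sigma(u,v)$.

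By (2), $M(x,z)>0$. Let $P$ be the path from $x$ to $z$ in $Out(x)$. Let $y$ be its last node with $\mu(y)\ge s$, or $y=x$ if there is none. Since $\mu(z)=1$, the node $y$ has a successor $y'$ on $P$. We bound the probabilities of three failures.

*(a) The node $x$ is not a candidate of $y$.* This is impossible if $y=x$. Otherwise condition on $Out(x)$, which fixes $y$. Consider the event that $x$ belongs to $In_i$ and its tree path to $z_i$ passes through $y$. It has probability at least $\mu(y)/(2p)\ge s/(2p)$.

These events are pairwise independent. Indeed, two landmarks are independent, and the two paths use at most $2\ell$ numbers with distinct indices. The expected number of events that occur is at least $s^2/(2p)\ge10$. By Chebyshev's inequality, none occurs with probability at most $0.1$.

*(b) Another candidate is preferred to $x$.* Call $u$ *contested* if

$$g(x)M(x,u)\le2\sum_{x'\ne x}g(x')M(x',u).$$

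By (1), $x$ beats every other candidate at a node that is not contested. Fix a layer. Multiply the inequality by $M(u,z)/\varphi(u)$, and sum over the contested nodes $u$ of that layer with $\varphi(u)>0$. The paths from $x$ to $z$ through these nodes have total weight at most

$$\frac{2}{g(x)}\sum_{x'\ne x}g(x')M(x',z)\le\frac{M(x,z)}{20\ell}.$$

The last step uses the terms $z'=z$ of (2), and $e^{2\eta}\le2$. So $P$ meets a contested node in this layer with probability at most $1/(10\ell)$. Over the layers $1,\dots,\ell$, the probability is at most $0.1$.

*(c) The subtree of $y'$ has more than $20\ell s$ nodes.* Condition on $P$. A node $v$ lies in this subtree exactly when its chain of parents first meets $P$ at a node $u$ that is $y'$ or later.

Before meeting $P$, the chain uses at most $\ell$ choices at nodes outside $P$. Any such set of choices is independent of those defining $P$. The conditional probability of first meeting $P$ at $u$ is therefore at most the unconditional probability that the chain passes through $u$. This is at most $2\sigma(u,v)$.

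There are at most $\ell$ such nodes $u$, and each has $\mu(u)<s$. So the expected size of the subtree is at most $2\ell s$. By Markov's inequality, (c) has probability at most $0.1$.

With probability at least $0.6$, none of the three failures occurs and the modification changes no choice. Then $(x,z)$ is reported. By (2), it beats every pair with a different first node. ∎

**Proof of Proposition 11 (estimating the sum).** Put

$$R(x)=\sum_{z\in S_\ell}\tilde M(x,z),\qquad H=\lceil1+\ln q\rceil,\qquad \Lambda=1000\,\ell H^2/\delta.$$

Choose the prime $q$ large enough that also $N/q\le\delta/(2\Lambda)$. A value $q=(kp/\delta)^{O(1)}$ suffices, and one such prime can be fixed in advance for all $\ell\le2n$.

*A test.* Given a threshold $\theta>0$, draw pairwise independent numbers $\xi_x$, for $x\in S_0$, uniformly from $\{1/q,2/q,\dots,1\}$. A random affine function over $\mathbb Z_q$ provides them. Put $g(x)=1/\xi_x$, so that $\mathbb E\,g(x)\le H$.

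Now perform $\lceil8\ln(1/\delta)\rceil$ independent rounds. In each round, draw $g'$ on $S_\ell$ in the same way, and run Algorithm 1 with a new seed and new trees. If it returns a pair with first node $x$, compute $R(x)$ with at most $N$ queries. The test *accepts* if $R(x)\ge\theta\xi_x$ in some round.

For every $\theta$, a union bound gives

$$\Pr[\text{accept}]\le\sum_xR(x)/\theta=\tilde Z/\theta. \tag{3}$$

*A lower bound.* Suppose that $\tilde Z>0$ and $\Lambda\tilde Z\le\theta<2\Lambda\tilde Z$. Let $O_x=\sum_{x'\ne x}g(x')R(x')$. Let $E_x$ be the event that $R(x)\ge\theta\xi_x$ and $O_x\le H\tilde Z/\delta$. These events are disjoint, because $H\tilde Z/\delta<\theta$.

Pairwise independence gives $\mathbb E[O_x\mid\xi_x]\le H\tilde Z$. By Markov's inequality,

$$\sum_x\Pr[E_x]\ge(1-\delta)\Big(\frac{\tilde Z}{\theta}-\frac Nq\Big)\ge(1-\delta)^2\,\frac{\tilde Z}{\theta}.$$

Fix $g$ for which $E_x$ holds, and consider one round. The number of nodes $z$ with $\tilde M(x,z)g'(z)\ge R(x)$ has mean $\nu\ge1-N/q\ge1/2$ and second moment at most $\nu+\nu^2$. So such a $z$ exists with probability at least $\nu/(1+\nu)\ge1/3$. By Markov's inequality, the double sum in (2) is at most $12HO_x$ with probability at least $11/12$.

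With probability at least $1/4$ both statements hold, and then

$$g(x)\tilde M(x,z)g'(z)\ge\theta\ge\Lambda\tilde Z>80\ell\cdot12HO_x.$$

Hence (2) holds. By Proposition 10, each round finds $x$ with probability at least $1/8$. All rounds miss it with probability at most $\delta$. Therefore

$$\Pr[\text{accept}]\ge(1-\delta)^3\,\tilde Z/\theta. \tag{4}$$

*The estimate.* Let $\tau=\delta/(4\Lambda)$. Let $\theta$ range over the powers of two between $2^{-L-1}$ and $2^{L+2}\Lambda$. For each $\theta$, repeat the test independently and record the frequency $a_\theta$ of acceptance. By Hoeffding's inequality, $O(\tau^{-2}\log(L+\Lambda))$ repetitions make all frequencies accurate to within $\tau$, with probability at least $0.9$. Return

$$\max\Big\{0,\ \max_\theta\ \theta(a_\theta-\tau)\Big\}.$$

By (3), this is at most $\tilde Z$. If $\tilde Z>0$, one of the thresholds satisfies (4), and the result is at least $(1-\delta)^3\tilde Z-2\tau\theta\ge(1-4\delta)\tilde Z$.

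The procedure runs Algorithm 1 only $(kL/\delta)^{O(1)}$ times. Each run needs $O(\ell)$ random residues, so all the resource bounds follow from Proposition 8. ∎

**Proof of Theorem 12 (linear space).** Find $p$ once, by trial division. Solve a subproblem with at most $w+1$ variables by enumeration. For a larger one, form its three-way split. If $\ell=0$, query every node. Otherwise run Algorithm 1 with $J=c\,n\lceil\log_2k\rceil$ independent seeds, for a large constant $c$, and keep the best result.

Queries are answered recursively. Each run is cut off at the bound of Proposition 8, so the time bound holds even if a recursive answer is wrong.

*Time.* A query makes at most $n$ recursive calls. So each call makes $N^{3/2}(nk)^{O(1)}$ calls at the next level. There are at most $\lambda$ levels, and an enumeration takes time $rN(nk)^{O(1)}$. This gives the stated bound.

*Error.* Since $\lambda(w+1)=O(n)$ and $\lambda\log n=O(n)$, the tree of calls has at most $2^{O(n\log k+\lambda\log J)}$ positions. By Proposition 9, the probability that the call at a given position errs, while all its recursive answers are right, is at most $10^{-J}$. For large $c$, a union bound gives total error at most $2^{-n}$.

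*Space.* Current values of variables are kept in one array of length $n$. A call on $m>w+1$ variables keeps its layers, its list of components, a constant number of nodes, counters and solutions, a seed, and a traversal stack. Each step of a traversal changes one variable, so the stack takes $O(\ell)$ words. Altogether the call keeps $O(m)$ words.

The values of $m$ decrease geometrically along the recursion, and the scratch space is shared by all levels. The total is $O(n)$ words. ∎

**Proof of Theorem 13 (deterministic search).** We first keep boundaries small, so that few subproblems can occur. We then choose seeds that work for all of them.

*Small boundaries.* Let $\gamma=\lceil\sqrt\lambda\,\rceil$. After every $\gamma$ levels of three-way splits, insert one *boundary level*, which handles $(U,a)$ as follows. Give each variable of $\partial U$ a home in the original decomposition. Choose a centroid $t$ of $T$, so that each component of $T-t$ contains at most half of these homes. Enumerate the assignments to $\chi(t)\cap U$, and recursively solve the components $K$ of $G[U\setminus\chi(t)]$.

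Each $K$ occurs in one component $T'$ of $T-t$. A neighbor of $K$ outside $\chi(t)$ belongs to $\partial U$ and has its home in $T'$. Hence $|\partial K|\le|\partial U|/2+w+1$.

Boundaries are initially empty, and a three-way level adds at most $2(w+1)$ variables. By induction, they have size at most $(2\gamma+2)(w+1)$ just after a boundary level, and at most $(4\gamma+2)(w+1)$ throughout. There are at most $\gamma$ boundary levels, and each multiplies the number of calls by at most $nN$.

*Few subproblems.* By Proposition 5(2), a set $U$ gives rise to $O(n^3)$ sets at the next level, independently of assignments and seeds. So $n^{O(\lambda)}$ sets can occur at a given level. Let $\Phi$ list these sets, each with all assignments to its boundary. Then

$$|\Phi|\le n^{O(\lambda)}N^{4\gamma+2},$$

and $\Phi$ can be enumerated depth-first in polynomial space.

*Choosing seeds.* Process the three-way levels from the bottom up. Suppose that all lower levels are already deterministic and exact. The optimum of any member of $\Phi$ can be found with $N^2$ queries. We can therefore test whether a given seed solves that member. Members with at most $w+1$ variables, or with $\ell=0$, need no seed.

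By Proposition 9 and averaging, some seed solves at least half of the members that previously chosen seeds do not solve. Find it by trying all $p^2$ seeds on all members, add it to a list, and repeat. The final list has at most $1+\log_2|\Phi|=(nk)^{O(1)}$ seeds. Running Algorithm 1 with every listed seed, and keeping the best result, solves this level exactly.

One call to the resulting algorithm takes time $rN^{3\lambda/2+\gamma+1}(nk)^{O(\lambda)}$. Constructing all the lists multiplies this by $n^{O(\lambda)}N^{O(\gamma)}(nk)^{O(1)}$. Only the lists, the counters and the recursion stacks are stored. ∎

**Proof of Theorem 14 (approximate summation).** Put $\delta=\varepsilon/(100\lambda n^2)$. Every nonzero value of a subproblem lies in $[2^{-L},2^L]$.

For $h=0,\dots,\lambda$ we define an estimator $A_h$ for subproblems with at most $3^h(w+1)$ variables. The estimator $A_0$ enumerates and is exact. For $h\ge1$, the estimator $A_h$ forms the three-way split and answers queries using $A_{h-1}$. If $\ell=0$, it adds up the answers for all nodes. Otherwise it returns the median of $O(n\log k)$ independent runs of the procedure of Proposition 11.

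All calls to $A_h$ use the same random string $\rho_h$, which is drawn once and stored. The strings for different $h$ are independent. Once $\rho_1,\dots,\rho_{h-1}$ are fixed, the answers to queries at level $h$ form a fixed function $\tilde M$, as Section 4.2 requires.

Call $A_h$ *accurate* if it estimates every one of its subproblems within a factor $e^{\pm8\delta hm}$, where $m$ is the number of variables. Suppose that $A_{h-1}$ is accurate. The subproblems in a query are disjoint, so $\tilde M$ has error at most $e^{\pm\eta}$ with $\eta=8\delta(h-1)m$. Since

$$2\eta\ell\le32\,\delta\lambda n^2<\ln2,$$

condition (1) holds, and $\tilde Z$ is in the range required by Proposition 11.

With a sufficient constant in the number of runs, the median lies outside $[(1-4\delta)\tilde Z,\tilde Z]$ with probability at most $(k+2)^{-n}/(100\lambda)$. We have $1-4\delta\ge e^{-8\delta}$. A union bound over all subproblems shows that $A_h$ is accurate, except with probability $1/(100\lambda)$.

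So $A_\lambda$ is accurate with probability at least $0.99$. Applying it to the components of $G$ gives $Z$ within a factor $e^{\pm8\delta\lambda n}$, which lies between $1-\varepsilon$ and $1+\varepsilon$.

Each level multiplies the number of calls by $N^{3/2}(kL/\varepsilon)^{O(1)}$. The primes are found once, in time $k^{O(w)}(kL/\varepsilon)^{O(1)}$. An estimate is either an exact sum at level $0$, or a number of the form $\theta(a_\theta-\tau)$, or a sum of query answers when $\ell=0$. We round down the running totals of all sums to $O(L+\log(1/\delta))$ binary places after the point, with a large enough constant. At levels $h\ge1$ this loses less than the factor $e^{-8\delta}$ already allowed. At level $0$ it loses less than a factor $e^{-\delta}$, which adds at most $\delta m$ to each error exponent above and preserves both (1) and the final accuracy. All numbers and random strings then have length $(kL/\varepsilon)^{O(1)}$, which gives the stated time and space. ∎

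**Proof of Corollary 15.** The assumption $k^w\ge(nk)^C$ gives $\log_k(nk)\le w/C$. So the logarithm to base $k$ of each running time is at most

$$w\lambda\Big(\frac32+O(\lambda^{-1/2})+O(C^{-1})\Big).$$

Moreover, $\log_3(C/2)\le\lambda\le1+\log_2(n/w)/\log_23$. Since $3/(2\log_23)<0.947$, a sufficiently large $C$ proves the claim. ∎
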